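\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfZ}{\mathbf{Z}}

\begin{document}

\title[Exact ergodic measure of piecewise $\alpha$-stable OU processes]
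{The exact ergodic measure of one-dimensional piecewise $\alpha$-stable Ornstein--Uhlenbeck processes arising in many-server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the ergodic measure of the one-dimensional piecewise Ornstein--Uhlenbeck process driven by a strictly $\alpha$-stable noise, which may jump in both directions. The process describes many-server queues with heavy-tailed arrivals, a common service rate $m$ and abandonment rate $\gamma$. At critical load and for $\gamma>0$, the ergodic measure is the law of a linear combination of the supremum and the endpoint of the noise on $[0,1]$. The delay probability is then $((\gamma/m)^\rho-1)/(\gamma/m-1)$, where $\rho$ is the positivity parameter of the noise. For symmetric noise it does not depend on $\alpha$. For $\alpha\in(1,2]$, $\gamma>0$ and arbitrary load, we express a transform of the ergodic measure as a ratio of two everywhere convergent Fredholm series of an explicit operator. For $\gamma=0$, $\alpha\in(1,2)$ and two-sided jumps, the probability of no delay is asymptotic to $\Gamma(1-\rho)(\alpha m)^{-\rho}\beta^{\alpha\rho/(\alpha-1)}$ as the spare capacity $\beta$ tends to zero.
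\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many-server queues with heavy-tailed arrivals are approximated in heavy traffic by the piecewise Ornstein--Uhlenbeck (OU) process
\begin{equation}\label{e:SDEd}
\dif\bfX_t=\big[\bm\ell-\bfM(\bfX_t-\langle\bfe,\bfX_t\rangle^+\bfv)-\langle\bfe,\bfX_t\rangle^+\bm\Gamma\bfv\big]\dif t+\bm\sigma\dif\bfZ_t
\end{equation}
in $\R^d$, see \cite{APS,PW}. Here $\bfe=(1,\dots,1)'$, the vector $\bfv$ is a probability vector, the matrices $\bfM$ and $\bm\Gamma$ contain the service and abandonment rates, $\bm\sigma$ is non-singular, and $\bfZ$ is a cylindrical or rotationally symmetric $\alpha$-stable process. The queue lengths are the entries of $\langle\bfe,\bfX_t\rangle^+\bfv$, and $\langle\bfe,\bfX_t\rangle^-$ counts the idle servers.

Suppose that all classes are served at the same rate, that is, $\bfe'\bfM=m\bfe'$. Multiplying \eqref{e:SDEd} by $\bfe'$ shows that a constant multiple of $\langle\bfe,\bfX_t\rangle$ solves
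\begin{equation}\label{e:SDE}
\dif X_t=b(X_t)\dif t+\dif Z_t,\qquad b(x)=\ell-\gamma x^++mx^-,
\end{equation}
with $\gamma=\bfe'\bm\Gamma\bfv$ and a one-dimensional stable process $Z$. Thus \eqref{e:SDE} governs all the queue lengths, whatever the number of classes. The parameter $\ell\in\R$ is the excess load, and $\ell=0$ is called critical load. We allow the noise to be asymmetric, and the following is assumed throughout.

\begin{assumption}\label{assump}
We have $m>0$, $\gamma\ge0$, and $Z$ is a L\'evy process with $\E\rme^{i\xi Z_t}=\rme^{-t\Psi(\xi)}$, where
\[
\Psi(\xi)=|\xi|^\alpha\exp\{-i\pi\alpha(\rho-\tfrac12)\operatorname{sgn}\xi\},\qquad\alpha\in(0,2],\quad\rho\in(0,1),
\]
and $1-1/\alpha\le\rho\le1/\alpha$ if $\alpha>1$.
\end{assumption}

Then $\rho=\PP(Z_t>0)$, and $Z$ is symmetric when $\rho=1/2$. For $\alpha\in(1,2)$, the jumps are one-sided exactly at the two extreme values of $\rho$. For $\gamma>0$ the process \eqref{e:SDE} has a unique ergodic measure $\mu$ (Lemma \ref{lem:flow}). We write $X$ for a random variable with law $\mu$, and call $\Pi=\PP(X>0)$ the delay probability.

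\subsection{Related works}

{\it Approximation of the ergodic measure.}
Arapostathis, Pang and Sandri\'c \cite{APS} established the ergodicity of \eqref{e:SDEd} under structural conditions on the drift. Jin, Pang, Wang and Xu \cite{JPWX}, whose paper is our starting point, approximate the ergodic measure by an Euler--Maruyama (EM) scheme with decreasing steps $\eta_n$, with Wasserstein-1 error $O(\eta_n^{1/\alpha})$. No formula was available to them even for \eqref{e:SDE}: in \cite[Example 6.2]{JPWX} a longer simulation stands in for $\mu$. The stable approximation of queues with heavy-tailed batch arrivals is studied in \cite{JPPX}.

{\it Exact formulas.}
For $\alpha=2$ the density of $\mu$ is found by solving a differential equation \cite{BW}. This gives the classical delay formulas of Halfin and Whitt \cite{HW} for $\gamma=0$, and of Garnett, Mandelbaum and Reiman \cite{GMR} for $\gamma>0$. The closest earlier result with jumps is due to Reed and Zwart \cite{RZ}, who obtained the invariant law when the L\'evy noise is spectrally one-sided. For a different, reflected equation with stable noise, Pang and You \cite{PY} construct the stationary state recursively from a stable path on a finite interval. To our knowledge, $\mu$ has not been computed for any $\alpha\in(1,2)$ when the jumps are two-sided and $\gamma\ne m$. This includes the symmetric noise of \cite{APS,JPWX}.

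{\it Fluctuation theory.}
Evaluating a self-similar process at an exponential time is a standard device in the study of stable suprema \cite{Bin,Kuz}. The link between the time spent in a half-line and the Wiener--Hopf factors goes back to Sparre Andersen \cite{SA}; see \cite{WZY} for L\'evy processes. Lemma \ref{lem:WH} is a form of this link, and we include its proof. The recursion in Corollary \ref{cor:sample} adapts the perpetuity used for the stable supremum in \cite{GMU}.

\subsection{Our contributions and main results}

Wiener--Hopf factorization does not apply to \eqref{e:SDE} directly, because the drift depends on the position on each half-line. Our main observation is that this dependence disappears when $X$ is multiplied by $\tau^{1/\alpha}$, where $\tau$ is an independent standard exponential variable. At critical load, the law of $\tau^{1/\alpha}X$ solves the stationary equation of the process $Z$ reset to the origin at rate $\alpha\gamma$ when positive and $\alpha m$ when negative. That equation can be factorized. A nonzero load adds a compact perturbation.

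Let $S_t=\sup_{s\le t}Z_s$. Our first result is a closed form at critical load.

\begin{theorem}[Critical load]\label{thm:crit}
Let $\alpha\in(0,2]$, $\gamma>0$ and $\ell=0$. Then $\mu$ is the law of
\begin{equation}\label{e:law}
(\alpha\gamma)^{-1/\alpha}S_1-(\alpha m)^{-1/\alpha}(S_1-Z_1),
\end{equation}
and the delay probability equals
\begin{equation}\label{e:Pi0}
\Pi_0=\frac{(\gamma/m)^\rho-1}{\gamma/m-1}\qquad(\Pi_0=\rho\ \text{ if }\gamma=m).
\end{equation}
In particular, $\Pi_0=1/(1+\sqrt{\gamma/m})$ for symmetric noise of every index $\alpha$.
\end{theorem}

So at critical load the Brownian formula of \cite{GMR} remains exact for every symmetric stable noise. The mean queue length does depend on $\alpha$. The next corollary computes it, and gives a sampling scheme whose error decays geometrically.

\begin{corollary}\label{cor:sample}
Let $\alpha\in(1,2]$, $\gamma>0$ and $\ell=0$.
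\begin{itemize}
\item[(i)] If $\gamma\ne m$, then
\[
\E X^+=\frac{\alpha^{1-1/\alpha}\,\Gamma(1-1/\alpha)\sin(\pi\rho)}{\pi}\cdot\frac{m(\gamma^{-1/\alpha}-m^{-1/\alpha})}{m-\gamma}.
\]
\item[(ii)] Let $U_n$ be uniform on $[0,1]$ and $\zeta_n$ be copies of $Z_1$, all independent. Set $Y_0=x$ and
\[
Y_n=U_n^{1/\alpha}Y_{n-1}+(1-U_n)^{1/\alpha}\big[(\alpha\gamma)^{-1/\alpha}\zeta_n^+-(\alpha m)^{-1/\alpha}\zeta_n^-\big].
\]
Then $\mathcal W_1(\mathcal L(Y_n),\mu)\le(\frac{\alpha}{1+\alpha})^n(|x|+\E|X|)$.
\end{itemize}
\end{corollary}

To treat an arbitrary load, we need the Wiener--Hopf factors
\[
\phi_r^+(\xi)=\E\rme^{i\xi S_{\tau/r}},\qquad\phi_r^-(\xi)=\E\rme^{i\xi(Z_{\tau/r}-S_{\tau/r})},\qquad r>0.
\]
They are known explicitly as ratios of double gamma functions \cite[Theorem 4]{Kuz}. Put
\[
r_+=\alpha\gamma,\qquad r_-=\alpha m,\qquad\varphi=\phi^+_{r_+}\phi^-_{r_-},\qquad\chi=\phi^+_{r_-}\phi^-_{r_+}.
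\]
Let $P_+$ be the orthogonal projection of $L^2=L^2(\R)$ onto the Fourier transforms of functions supported in $(0,\infty)$. For $\alpha>1$ define
\begin{align}
Vh(\xi)&=\frac{\alpha}{\Gamma(1-1/\alpha)}\int_0^1h(v\xi)(1-v^\alpha)^{-1/\alpha}\dif v,\label{e:V}\\
Rh&=\frac{h}{r_-+\Psi}+\Big(\frac1{r_+}-\frac1{r_-}\Big)\varphi\,P_+(\chi h),\qquad Kh=i\xi\,RVh.\label{e:K}
\end{align}
None of these operators depends on $\ell$. We describe $\mu$ through
\[
f(\xi)=\E\exp(i\xi\tau^{1/\alpha}X),
\]
which determines $\mu$ by \eqref{e:cancel} below.

\begin{theorem}[Arbitrary load]\label{thm:all}
Let $\alpha\in(1,2]$ and $\gamma>0$.
\begin{itemize}
\item[(i)] For every $\ell\in\R$ the operator $I-\ell K$ is invertible on $L^2$, and
\begin{equation}\label{e:all}
f=(I-\ell K)^{-1}\varphi,\qquad
\Pi=\Pi_0+\frac{\ell}{2\pi\,r_+^{1-\rho}r_-^{\rho}}\int_\R\chi\,Vf\dif\xi.
\end{equation}
\item[(ii)] Fix an integer $n>\alpha/(\alpha-1)$. Then $K^n$ is of trace class, and the expansions in powers of $\ell$ of
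\[
D(\ell)=\exp\Big\{-\sum_{j\ge n}\frac{\ell^j}{j}\operatorname{tr}K^j\Big\},\qquad F(\ell)=D(\ell)\sum_{j\ge0}\ell^jK^j\varphi
\]
have infinite radius of convergence, in $\mathbb C$ and in $L^2$ respectively. For every $\ell\in\R$ we have $D(\ell)\ne0$ and $f=F(\ell)/D(\ell)$.
\end{itemize}
\end{theorem}

Letting $\gamma\downarrow0$ in \eqref{e:all}, we obtain the behaviour of the stable Halfin--Whitt function near critical load.

\begin{theorem}[No abandonment]\label{thm:HW}
Let $\alpha\in(1,2)$, $1-1/\alpha<\rho<1/\alpha$ and $\gamma=0$. For each $\ell<0$ the process \eqref{e:SDE} has a unique invariant law, and
\[
1-\Pi\sim\Gamma(1-\rho)\,(\alpha m)^{-\rho}\,|\ell|^{\alpha\rho/(\alpha-1)}\qquad\text{as }\ell\uparrow0.
\]
\end{theorem}

For Brownian noise, $1-\Pi$ is asymptotically linear in the spare capacity $|\ell|$, see \cite{HW}. In Theorem \ref{thm:HW} the exponent is always larger than one. In Section \ref{sec:queue} we transfer Theorems \ref{thm:crit} and \ref{thm:all} to the queues themselves.

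Two limits of these results should be stated. For $\ell\ne0$, Theorem \ref{thm:all} gives a convergent expansion and not a closed form like \eqref{e:law}. For \eqref{e:SDEd} with $d\ge2$, we determine only the law of the queue lengths and idle servers, and only when $\bfe'\bfM=m\bfe'$.

\subsection{Notations}

We write $x^\pm=\max\{\pm x,0\}$, $\mathcal L(Y)$ for the law of $Y$, and $\mathcal W_1$ for the Wasserstein-1 distance. The constant $C$ may change from line to line. The space $H^\alpha$ is the $L^2$-Sobolev space of order $\alpha$ on $\R$.

The Fourier transform is $\hat\eta(\xi)=\int\rme^{i\xi x}\eta(\dif x)$, and $\check u$ is the inverse transform of $u$. Let $\cM$ be the space of transforms of finite complex measures. For $u$ in $\cM$ or in $L^2$, we denote by $P_+u$ and $P_-u$ the transforms of the restrictions of $\check u$ to $(0,\infty)$ and $(-\infty,0]$. If $u$ and $\xi u$ are both in $L^2$, integration by parts gives
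\begin{equation}\label{e:comm}
P_\pm(i\xi u)=i\xi P_\pm u\pm\check u(0),\qquad\check u(0)=\frac1{2\pi}\int_\R u\dif\xi.
\end{equation}
Finally, $r(x)=r_+$ for $x>0$, $r(x)=r_-$ for $x\le0$, and $\bar r=r_+^\rho r_-^{1-\rho}$.

\section{Key ingredients for the proofs of the main results}\label{sec:key}

We need a contraction estimate, an averaged Stein identity and a factorization. The three lemmas of this section are proved in Appendix \ref{app:A}.

\subsection{The flow and the ergodic measure}

Let $\theta=\min\{\gamma,m\}$ and $\Theta=\max\{\gamma,m\}$. For a c\`adl\`ag path $z$ with $z_0=0$, let $x_t$ solve $x_t=x+\int_0^tb(x_s)\dif s+z_t$.

\begin{lemma}\label{lem:flow}
The solution $x_t$ is nondecreasing in $\ell$ and $m$, and nonincreasing in $\gamma$. If $y_t$ is the solution started from $y\le x$, then
\begin{equation}\label{e:contr}
\rme^{-\Theta t}(x-y)\le x_t-y_t\le\rme^{-\theta t}(x-y).
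\end{equation}
Moreover,
\begin{equation}\label{e:step}
|x_1|\le\rme^{-\theta}|x|+C\Big(|\ell|+\sup_{t\le1}|z_t|\Big).
\end{equation}
Let $\gamma>0$ and index $Z$ by $t\in\R$. The solution of \eqref{e:SDE} started from $0$ at time $-k$ converges a.s., as $k\to\infty$, to a stationary solution. Its marginal $\mu$ is the unique invariant law, is the limit law from every initial point, and has finite moments of all orders in $(0,\alpha)$.
\end{lemma}

\subsection{An averaged Stein identity}

The generator of \eqref{e:SDE} is $\cA w=Lw+bw'$, where $L$ is the generator of $Z$. If $w(x)=\int\rme^{i\xi x}\tilde w(\xi)\dif\xi$, then $Lw(x)=-\int\rme^{i\xi x}\Psi(\xi)\tilde w(\xi)\dif\xi$. Put $\cE h(x)=\E h(\tau^{1/\alpha}x)$.

For $\alpha>1$, definition \eqref{e:V} says that $Vh(x)=\Gamma(1/\alpha)\E h(B^{1/\alpha}x)$, where $B$ has the $\mathrm{Beta}(1/\alpha,1-1/\alpha)$ law. If $B$ is independent of $\tau$, then $B\tau$ has the $\mathrm{Gamma}(1/\alpha)$ law. Hence
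\begin{equation}\label{e:EV}
\cE Vh(x)=V\cE h(x)=\int_0^\infty\rme^{-t}t^{1/\alpha-1}h(t^{1/\alpha}x)\dif t.
\end{equation}
Since $\|h(v\,\cdot)\|_2=v^{-1/2}\|h\|_2$, both $V$ and $\cE$ are bounded on $L^2$ when $\alpha>1$.

For $u$ in $\cM$ or in $L^2$, define the function
\[
Tu=\Psi u+r_+P_+u+r_-P_-u.
\]

\begin{lemma}\label{lem:stein}
Let $\gamma>0$. Assume that $\alpha>1$, or that $\ell=0$, in which case the terms containing $\ell$ are omitted. For a Schwartz function $w$ put $w_t(x)=w(t^{1/\alpha}x)$. Then
\begin{equation}\label{e:stein}
\int_0^\infty\rme^{-t}\cA w_t\,\frac{\dif t}{t}=\cE(Lw-rw+\ell Vw')+w(0)\,r,
\end{equation}
and the integral of the absolute value is bounded uniformly in $x$. Consequently,
\begin{equation}\label{e:main}
Tf=\E r(X)+i\ell\xi\,Vf.
\end{equation}
If $\alpha>1$, then $f\in L^2$.
\end{lemma}

No information is lost in passing from $X$ to $Y=\tau^{1/\alpha}X$. Indeed,
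\begin{equation}\label{e:cancel}
\E\big[|Y|^{is};\pm Y>0\big]=\Gamma(1+is/\alpha)\,\E\big[|X|^{is};\pm X>0\big],\qquad s\in\R,
\end{equation}
and the gamma function has no zeros.

\subsection{Wiener--Hopf factorization}

We use the following classical result \cite[Chapter VI]{Ber}, valid for every L\'evy process whose marginals have no atoms. The variables $S_{\tau/r}$ and $Z_{\tau/r}-S_{\tau/r}$ are independent, and
\begin{equation}\label{e:WH}
\phi_r^\pm(\xi)=\exp\int_0^\infty\rme^{-rt}\,\E\big[\rme^{i\xi Z_t}-1;\pm Z_t>0\big]\frac{\dif t}t,\qquad\phi_r^+\phi_r^-=\frac r{r+\Psi}.
\end{equation}
In the stable case, scaling gives $\phi_r^\pm(\xi)=\phi_1^\pm(r^{-1/\alpha}\xi)$.

\begin{lemma}\label{lem:WH}
Let $\gamma>0$.
\begin{itemize}
\item[(i)] The map $T$ is injective on $\cM$ and on $L^2$.
\item[(ii)] We have $T\varphi=\bar r$ and $|\varphi(\xi)|+|\chi(\xi)|\le C/(1+|\xi|^\alpha)$.
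\item[(iii)] Let $\alpha>1$, $h\in L^2$ and $u=Rh$. Then $Tu=h$, $\|(1+|\xi|^\alpha)u\|_2\le C\|h\|_2$, and
\[
\check u(0)=\frac1{2\pi\,r_+^{1-\rho}r_-^\rho}\int_\R\chi h\dif\xi.
\]
\end{itemize}
\end{lemma}

\section{Proofs of Theorem \ref{thm:crit} and Corollary \ref{cor:sample}}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
For $\ell=0$, equation \eqref{e:main} says that $Tf$ is the constant $\E r(X)$. By Lemma \ref{lem:WH}(i) and (ii), $f=\varphi\,\E r(X)/\bar r$. Since $f(0)=\varphi(0)=1$, we obtain $f=\varphi$ and $\E r(X)=\bar r$. The second identity reads
\[
\gamma\Pi+m(1-\Pi)=\gamma^\rho m^{1-\rho},
\]
which is \eqref{e:Pi0} when $\gamma\ne m$.

Let $X'$ be the variable in \eqref{e:law}. By scaling, $\tau^{1/\alpha}X'$ has the law of
\[
r_+^{-1/\alpha}S_\tau+r_-^{-1/\alpha}(Z_\tau-S_\tau).
\]
The two summands are independent, with characteristic functions $\phi^+_{r_+}$ and $\phi^-_{r_-}$. So $\tau^{1/\alpha}X'$ has characteristic function $\varphi=f$, and \eqref{e:cancel} shows that $X'$ has law $\mu$. If $\gamma=m$, then $X'$ is a positive multiple of $Z_1$ and $\Pi=\rho$.
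\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
Let $l_k=U_1\cdots U_{k-1}(1-U_k)$. By \cite[Theorem 1]{PU}, the heights of the faces of the concave majorant of $Z$ on $[0,1]$ can be listed so as to have the law of $(l_k^{1/\alpha}\zeta_k)_{k\ge1}$. Summing the positive and the negative heights separately gives
\begin{equation}\label{e:sticks}
(S_1,S_1-Z_1)\overset{d}{=}\sum_{k\ge1}l_k^{1/\alpha}(\zeta_k^+,\zeta_k^-).
\end{equation}

(i) As $\E l_k^{1/\alpha}=(\alpha/(1+\alpha))^k$, we get $\E S_1=\alpha\E Z_1^+$. Since $\E Z_1=0$,
\[
\E Z_1^+=\frac1\pi\int_0^\infty\big(1-\operatorname{Re}\rme^{-\Psi(\xi)}\big)\frac{\dif\xi}{\xi^2}=\frac{\Gamma(1-1/\alpha)\sin(\pi\rho)}\pi.
\]
Taking expectations in \eqref{e:SDE} in steady state gives $\gamma\E X^+=m\E X^-$. Hence, by \eqref{e:law},
\[
(1-\gamma/m)\E X^+=\E X=(r_+^{-1/\alpha}-r_-^{-1/\alpha})\E S_1,
\]
and (i) follows.

(ii) Insert \eqref{e:sticks} in \eqref{e:law} and split off the term $k=1$. This shows that $\mu$ is invariant for $(Y_n)$. If two copies of the chain use the same $U_n$ and $\zeta_n$, each step multiplies their expected distance by $\E U_1^{1/\alpha}=\alpha/(1+\alpha)$. Start one copy from $x$ and the other from $\mu$.
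\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{sec:all}

\subsection{The strategy of the proof}

Throughout this section $\alpha\in(1,2]$ and $\gamma>0$. We first invert $T$ in \eqref{e:main} to obtain $(I-\ell K)f=\varphi$. The operator $K$ is compact, so the Fredholm alternative reduces invertibility to a Liouville property of the transposed equation. The two facts needed are proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:schatten}
The operator $K$ belongs to the Schatten class $\mathcal S_n$ for every $n>\alpha/(\alpha-1)$.
\end{lemma}

\begin{lemma}\label{lem:liouville}
Let $\ell\in\R$. If $w\in H^\alpha$ satisfies $w(0)=0$ and $rw-Lw=\ell Vw'$, then $w=0$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
{\bf Step 1. The equation for $f$.}
For $h\in L^2$, let $\Lambda(h)=\check u(0)$ with $u=RVh$. By \eqref{e:comm} and Lemma \ref{lem:WH}(iii),
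\begin{equation}\label{e:TK}
TKh=i\xi Vh+(r_+-r_-)\Lambda(h).
\end{equation}
We know that $f\in L^2$. By \eqref{e:main} and \eqref{e:TK}, the function $T(f-\ell Kf)$ is constant. Lemma \ref{lem:WH} then gives $f-\ell Kf=c\varphi$ for some constant $c$. The function $f-c\varphi$ is continuous, and $(f-c\varphi)/\xi=i\ell RVf\in L^2$. So it vanishes at $0$, which means that $c=1$. Thus
\begin{equation}\label{e:fred}
(I-\ell K)f=\varphi.
\end{equation}

Apply $P_+$ to \eqref{e:fred} and use \eqref{e:comm}:
\[
P_+f-P_+\varphi-\ell\Lambda(f)=i\ell\xi\,P_+RVf.
\]
The left side is continuous, so it vanishes at $0$ for the same reason. Now $P_+f(0)=\Pi$, and $P_+\varphi(0)=\Pi_0$ by Theorem \ref{thm:crit}. Hence $\Pi=\Pi_0+\ell\Lambda(f)$. By Lemma \ref{lem:WH}(iii), this is the second formula in \eqref{e:all}.

{\bf Step 2. Invertibility.}
The map $r-L:H^\alpha\to L^2$ is a bijection. To see this, let $r^*=\max\{r_+,r_-\}$. Then $\|(r^*-L)^{-1}\|\le1/r^*$ and $\|r^*-r\|_\infty<r^*$, so a Neumann series applies. For $w\in H^\alpha$ and $u\in L^2$, Plancherel's theorem gives
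\begin{equation}\label{e:pair}
\int_\R(rw-Lw)\,\check u\dif x=\int_\R\tilde w\,Tu\dif\xi.
\end{equation}

Suppose that $I-\ell K$ is not invertible for some real $\ell$. Since $K$ is compact, the range of $I-\ell K$ is a proper closed subspace. So there is a nonzero $w\in H^\alpha$ for which \eqref{e:pair} vanishes for all $u$ in this range. By \eqref{e:fred} we may take $u=\varphi$, and we find $\bar r\,w(0)=0$. Next take $u=h-\ell Kh$ with $h\in L^2$. By \eqref{e:TK} and $w(0)=0$,
\[
0=\int_\R(rw-Lw)\check h\dif x-\ell\int_\R i\xi\tilde w\,Vh\dif\xi=\int_\R(rw-Lw-\ell Vw')\,\check h\dif x.
\]
Therefore $rw-Lw=\ell Vw'$, and Lemma \ref{lem:liouville} gives $w=0$. This contradiction proves (i).

{\bf Step 3. The series.}
For $K\in\mathcal S_n$, the regularized determinant $\det_n(I-\ell K)$ is an entire function of $\ell$, and it is given near $0$ by the formula for $D(\ell)$. Its zeros are the reciprocals of the nonzero eigenvalues of $K$, counted with algebraic multiplicity \cite[Chapter 9]{Sim}. The order of a pole of $(I-\ell K)^{-1}$ is at most that multiplicity. Hence $D(\ell)(I-\ell K)^{-1}\varphi$ is entire, and its Taylor series is that of $F(\ell)$. By (i), $D$ has no real zero and $f=F/D$.
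\end{proof}

\section{Proof of Theorem \ref{thm:HW}}\label{sec:HW}

\subsection{The strategy of the proof}

Put $p=\alpha\rho$ and $q=\alpha(1-\rho)$. Under the assumptions of the theorem, $p,q\in(0,1)$ and $p+q=\alpha>1$. The process $c^{-1/\alpha}X_{ct}$ solves \eqref{e:SDE} with parameters $(c^{1-1/\alpha}\ell,c\gamma,cm)$. Taking $c=|\ell|^{-\alpha/(\alpha-1)}$, we may fix $\ell=-1$ and let $m\to\infty$. In this section $r$ denotes the number $\alpha m$. We shall write the probability of no delay as an expectation, and show that after rescaling it converges to a negative moment of
\[
X^*=\sup_{t\ge0}(Z_0-Z_{-t}-t)\overset d=\sup_{t\ge0}(Z_t-t).
\]

The formula in \cite[Theorem 4]{Kuz} expresses $\E\rme^{-zS_\tau}$ as $z^{-p/2}$ times an even function of $\log z$. Applied to $Z$ and $-Z$, it gives
\begin{equation}\label{e:inv}
\phi_1^+(\xi)=(-i\xi)^{-p}\phi_1^+(-1/\xi),\qquad\phi_1^-(\xi)=(i\xi)^{-q}\phi_1^-(-1/\xi).
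\end{equation}
In particular $|\phi_1^+(\xi)|\le|\xi|^{-p}$, and
\begin{equation}\label{e:small}
|\varepsilon^{\rho-1}\phi^-_\varepsilon(\xi)|\le|\xi|^{-q},\qquad\lim_{\varepsilon\downarrow0}\varepsilon^{\rho-1}\phi^-_\varepsilon(\xi)=(i\xi)^{-q}.
\end{equation}
If $\zeta\ge0$ and $|\E\rme^{i\xi\zeta}|\le C|\xi|^{-p}$, then
\begin{equation}\label{e:power}
\frac1{2\pi}\int_\R\E\rme^{i\xi(\zeta+x)}(i\xi)^{-q}\dif\xi=\frac{\E(\zeta+x)^{q-1}}{\Gamma(q)},\qquad x\ge0.
\end{equation}
For $x>0$ this follows by Fourier inversion from $\int_0^\infty\rme^{-(\varepsilon+i\xi)y}y^{q-1}\dif y=\Gamma(q)(\varepsilon+i\xi)^{-q}$, letting $\varepsilon\downarrow0$. The case $x=0$ follows by letting $x\downarrow0$.

The next two lemmas are proved in Appendix \ref{app:C}.

\begin{lemma}\label{lem:limit}
Let $\ell=-1$. As $\gamma\downarrow0$, the stationary solution of Lemma \ref{lem:flow} at time $0$ increases to a variable $X^{(r)}$, whose law is the unique invariant law for $\gamma=0$. As $r\uparrow\infty$, $X^{(r)}$ increases to $X^*$ a.s.
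\end{lemma}

\begin{lemma}\label{lem:moment}
We have $\E(X^*)^{q-1}=\Gamma(q)$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:HW}}

\begin{proof}
Let $G(r)=r^\rho\,\PP(X^{(r)}\le0)$. We must show that $G(r)\to\Gamma(1-\rho)$ as $r\to\infty$.

{\bf Step 1. An exact identity.}
For $\gamma>0$, formula \eqref{e:all} reads
\[
1-\Pi=1-\Pi_0+\frac{r^{-\rho}}{2\pi}\int_\R\phi_r^+\cdot r_+^{\rho-1}\phi^-_{r_+}\cdot Vf\dif\xi.
\]
Let $\gamma\downarrow0$. Then $\Pi_0\to1$, and the integrand is dominated by $C|\xi|^{-q}\min\{1,|\xi|^{-p}\}$. By Lemma \ref{lem:limit}, \eqref{e:small} and \eqref{e:EV}, we obtain $G(r)=\E h_r(X^{(r)})$, where
\[
h_r(x)=\int_0^\infty\rme^{-t}t^{1/\alpha-1}\,\frac1{2\pi}\int_\R\rme^{i\xi t^{1/\alpha}x}\phi_r^+(\xi)(i\xi)^{-q}\dif\xi\dif t.
\]
Scaling gives $|h_r|\le Cr^{(1-q)/\alpha}$. For $x>0$, by \eqref{e:power},
\[
h_r(x)=\frac1{\Gamma(q)}\int_0^\infty\rme^{-t}t^{1/\alpha-1}\E(r^{-1/\alpha}S_\tau+t^{1/\alpha}x)^{q-1}\dif t\ \uparrow\ \frac{\Gamma(1-\rho)}{\Gamma(q)}x^{q-1}
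\]
as $r\uparrow\infty$. The convergence is locally uniform on $(0,\infty)$ by Dini's theorem. The two bounds together give
\begin{equation}\label{e:hbound}
|h_r(x)|\le C\max\{x,r^{-1/\alpha}\}^{q-1},\qquad x\in\R.
\end{equation}

{\bf Step 2. The mass near the origin.}
We claim that
\begin{equation}\label{e:near}
\PP(X^{(r)}\le x)\le Cx^pG(x^{-\alpha}),\qquad x\ge r^{-1/\alpha}.
\end{equation}
Let $r'=x^{-\alpha}\le r$, and consider \eqref{e:SDE} with $\gamma=0$ and $m=r'/\alpha$. Started from any point of $(-\infty,x]$, it stays below the solution with $\ell=0$ started from $x$. By scaling, the latter is negative at time $x^\alpha$ with a probability $c$ that does not depend on $x$. We have $c>0$ by the lower bound in \eqref{e:contr}, because $Z$ has arbitrarily large negative jumps. Stationarity gives
\[
c\,\PP(X^{(r')}\le x)\le\PP(X^{(r')}\le0)=x^pG(r').
\]
Since $X^{(r)}\ge X^{(r')}$, this proves \eqref{e:near}.

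Put $G^*(r)=\sup_{r'\le r}G(r')\le r^\rho$ and $x_j=2^jr^{-1/\alpha}$ for $j\ge0$. For $\delta\in(0,1)$ and $r\ge\delta^{-\alpha}$, by \eqref{e:hbound} and \eqref{e:near},
\begin{equation}\label{e:ui}
\E\big[|h_r(X^{(r)})|;X^{(r)}\le\delta\big]\le CG^*(r)\sum_{x_j\le2\delta}x_j^{\alpha-1}\le C_1\delta^{\alpha-1}G^*(r).
\end{equation}
Hence $G(r)\le C_1\delta^{\alpha-1}G^*(r)+C\delta^{q-1}$ for $r\ge\delta^{-\alpha}$, while $G(r)\le\delta^{-p}$ for smaller $r$. Choosing $\delta$ with $C_1\delta^{\alpha-1}\le1/2$ shows that $G^*$ is bounded.

{\bf Step 3. The limit.}
The left side of \eqref{e:ui} is now at most $C\delta^{\alpha-1}$. On the event $\{X^{(r)}>\delta\}$ we use bounded convergence and $X^{(r)}\uparrow X^*$. Letting $r\to\infty$ and then $\delta\downarrow0$, we conclude from Lemma \ref{lem:moment} that
\[
\lim_{r\to\infty}G(r)=\frac{\Gamma(1-\rho)}{\Gamma(q)}\E(X^*)^{q-1}=\Gamma(1-\rho).\qedhere
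\]
\end{proof}

\section{The delay probability of many-server queues}\label{sec:queue}

Consider a $G/M/n+M$ queue with $n$ servers, service rate $m$ and abandonment rate $\gamma>0$. Let $A_n$ be the arrival counting process, with rate $\lambda_n$, and let $N_n(t)$ be the number of customers present. Departures occur with stochastic intensity $m\min\{N_n,n\}+\gamma(N_n-n)^+$. We assume that $N_n$ and the increments of $A_n$ are jointly stationary. The interchange of limits below is a standard contraction argument. What is new is the value of the limit.

\begin{corollary}\label{cor:queue}
Let $\alpha\in(1,2]$, and let $c_n\le n$ satisfy $c_n/\sqrt n\to\infty$ and $(\lambda_n-nm)/c_n\to\ell$. Suppose that $Z^{(n)}_t=(A_n(t)-\lambda_nt)/c_n$ converges in law to $Z$ in the Skorokhod $M_1$ topology, and that $\sup_n\E\sup_{t\le1}|Z^{(n)}_t|<\infty$. Then $(N_n(0)-n)/c_n$ converges in law to $\mu$, and $\PP(N_n(0)\ge n)$ converges to the number $\Pi$ in \eqref{e:all}. If $\ell=0$, this limit is \eqref{e:Pi0}.
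\end{corollary}

\begin{proof}
By stationarity, $\E[\min\{N_n(t),k\}-\min\{N_n(0),k\}]=0$. Letting $k\to\infty$ and using Fatou's lemma, we see that the mean number of departures in $[0,t]$ is at most $\lambda_nt$. So the compensated departure process $M_n$ is a martingale with $\E M_n(t)^2\le\lambda_nt=o(c_n^2)$.

The process $x_n=(N_n-n)/c_n$ solves the equation of Lemma \ref{lem:flow} with
\[
z_n(t)=Z^{(n)}_t+\big((\lambda_n-nm)/c_n-\ell\big)t-M_n(t)/c_n.
\]
By Doob's inequality, $z_n$ satisfies the same two hypotheses as $Z^{(n)}$. Iterating \eqref{e:step} gives $|x_n(k)|\le\rme^{-\theta k}|x_n(0)|+\Xi_{n,k}$ with $\E\Xi_{n,k}\le C$. Letting $k\to\infty$ shows that $\PP(|x_n(0)|>y)\le C/y$ for all $y>0$.

By \eqref{e:contr}, $x_n(t)$ is within $\rme^{-\theta t}|x_n(0)|$ of the solution driven by $z_n$ and started from $0$. For fixed $t$, the latter converges in law to the solution of \eqref{e:SDE} started from $0$. This follows from Gronwall's lemma, since $M_1$ convergence implies locally bounded convergence at the continuity points of the limit. Letting $n\to\infty$ and then $t\to\infty$ gives $\mathcal L(x_n(0))\to\mu$. Finally $\mu(\{0\})=0$, because $f\in L^2$.
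\end{proof}

\begin{example}
Take $\gamma=2$ and $m=1$, as in \cite[Example 6.2]{JPWX}, and let $\alpha\in(1,2)$. At critical load, the delay probability is $\sqrt2-1$ for every symmetric stable noise. It is $2^{1/\alpha}-1$ if the noise has only negative jumps, and $2^{1-1/\alpha}-1$ if it has only positive jumps. The load $\ell=-1$ simulated in \cite{JPWX} is covered by Theorem \ref{thm:all}.
\end{example}

\appendix

\section{Proofs of the lemmas in Section \ref{sec:key}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:flow}}

\begin{proof}
The function $x_t-z_t$ solves an ordinary differential equation with a Lipschitz field, so the monotonicity follows from the comparison principle. The difference quotients of $b$ lie in $[-\Theta,-\theta]$, which gives \eqref{e:contr}. Gronwall's lemma bounds the solution started from $0$, and \eqref{e:step} then follows from \eqref{e:contr}.

Let $\gamma>0$. The solutions started from $0$ at times $-k$ and $-k-1$ differ at time $t\ge-k$ by at most $C\rme^{-\theta(t+k)}(|\ell|+\Xi_k)$, where the $\Xi_k$ are copies of $\sup_{t\le1}|Z_t|$. These variables have finite moments of all orders in $(0,\alpha)$. So the solutions converge a.s., locally uniformly in $t$, and the law $\mu$ of the limit at time $0$ has the stated moments.

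The law $\mu$ is invariant for the time-one transition kernel, and by \eqref{e:contr} it is the only such law. It is therefore invariant for the whole semigroup. By \eqref{e:contr} again, it is the limit law from every initial point.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stein}}

\begin{proof}
We have $b(x)=\ell-r(x)x/\alpha$ and $xw_t'(x)=\alpha t\,\partial_tw_t(x)$. By the homogeneity of $\Psi$,
\[
t^{-1}\cA w_t(x)=(Lw)(t^{1/\alpha}x)+\ell t^{1/\alpha-1}w'(t^{1/\alpha}x)-r(x)\,\partial_tw_t(x).
\]
The functions $Lw$ and $w'$ are bounded, and $\int_0^\infty|\partial_tw_t(x)|\dif t\le\|w'\|_1$. This gives the uniform bound. Integration by parts gives
\[
\int_0^\infty\rme^{-t}\partial_tw_t(x)\dif t=\cE w(x)-w(0).
\]
Since $r$ is invariant under dilations, $r\,\cE w=\cE(rw)$. Together with \eqref{e:EV}, this proves \eqref{e:stein}.

Each $\cA w_t$ is bounded, so $\E\cA w_t(X)=0$. With $Y=\tau^{1/\alpha}X$, Fubini's theorem yields
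\[
\E\big[r(Y)w(Y)-Lw(Y)\big]=w(0)\,\E r(X)+\ell\,\E Vw'(Y).
\]
Take $w(x)=\int\rme^{i\xi x}\tilde w(\xi)\dif\xi$ with $\tilde w\in C_c^\infty(\R)$. The last identity says that the two sides of \eqref{e:main} have the same integral against $\tilde w$. Both sides are continuous, so they are equal.

Let $\alpha>1$. By \eqref{e:main}, $|f(\xi)|\le C|\xi|^{-\alpha}(1+|\xi Vf(\xi)|)$. Suppose that $|f(\xi)|\le C|\xi|^{-s}$ for some $s\in[0,1/2]$, as is true for $s=0$. By \eqref{e:V}, $Vf$ satisfies a bound of the same form. Hence $|f(\xi)|\le C|\xi|^{-s-(\alpha-1)}$. After finitely many steps the exponent exceeds $1/2$, and so $f\in L^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:WH}}

\begin{proof}
The signed measure
\[
\kappa(\dif x)=\int_0^\infty(\rme^{-r_+t}-\rme^{-r_-t})\,\PP(Z_t\in\dif x)\frac{\dif t}t
\]
is finite and absolutely continuous. Let $\kappa_\pm$ be its restrictions to the two half-lines. By Frullani's integral, their masses are $\rho\log(r_-/r_+)$ and $(1-\rho)\log(r_-/r_+)$. So \eqref{e:WH} gives
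\[
\frac{\phi^+_{r_+}}{\phi^+_{r_-}}=\Big(\frac{r_+}{r_-}\Big)^{\rho}\rme^{\hat\kappa_+},\qquad
\frac{\phi^-_{r_+}}{\phi^-_{r_-}}=\Big(\frac{r_+}{r_-}\Big)^{1-\rho}\rme^{\hat\kappa_-}.
\]
Combining this with the second identity in \eqref{e:WH}, we obtain
\begin{gather}
(r_-+\Psi)\varphi=\bar r\,\rme^{\hat\kappa_+},\qquad(r_++\Psi)\varphi=\bar r\,\rme^{-\hat\kappa_-},\label{e:phi}\\
B_\pm:=(r_\pm+\Psi)\chi=r_+^{1-\rho}r_-^\rho\,\rme^{\mp\hat\kappa_\pm}.\label{e:B}
\end{gather}

(i) For $u$ in $\cM$ or in $L^2$,
\begin{equation}\label{e:split}
\chi\,Tu=B_+P_+u+B_-P_-u.
\end{equation}
Both $B_+$ and $1/B_+$ are transforms of finite signed measures on $[0,\infty)$. So multiplication by $B_+$ is a bijection of the range of $P_+$. The same holds for $B_-$ and $P_-$. Hence $P_\pm u=P_\pm(\chi Tu)/B_\pm$, and $T$ is injective.

(ii) The bounds follow from \eqref{e:phi} and \eqref{e:B}, since $\operatorname{Re}\Psi(\xi)\ge c|\xi|^\alpha$ with $c>0$. Subtracting the two identities in \eqref{e:phi} gives
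\begin{equation}\label{e:diff}
(r_--r_+)\varphi=\bar r\,(\rme^{\hat\kappa_+}-\rme^{-\hat\kappa_-}).
\end{equation}
Thus $(r_--r_+)P_+\varphi=\bar r(\rme^{\hat\kappa_+}-1)$, and
\[
T\varphi=(r_-+\Psi)\varphi-(r_--r_+)P_+\varphi=\bar r.
\]

(iii) Let $u=P_+(\chi h)/B_++P_-(\chi h)/B_-$. Then $\|u\|_2\le C\|h\|_2$. By \eqref{e:split} we have $Tu=h$, because $\chi$ has no zeros. Hence also $\|\Psi u\|_2\le C\|h\|_2$. By \eqref{e:B} and \eqref{e:diff},
\[
\frac{\chi}{B_-}=\frac1{r_-+\Psi},\qquad\frac1{B_+}-\frac1{B_-}=\Big(\frac1{r_+}-\frac1{r_-}\Big)\varphi.
\]
Writing $P_-=I-P_+$, we see that $u=Rh$.

Both $u$ and $\chi h$ are integrable, so their inverse transforms are bounded and continuous. Write $\rme^{-\hat\kappa_+}=1+\hat k$ with $k\in L^1(0,\infty)$. By \eqref{e:split}, the inverse transform of $\chi h$ at a point $x>0$ equals
\[
r_+^{1-\rho}r_-^\rho\Big(\check u(x)+\int_0^xk(y)\check u(x-y)\dif y\Big).
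\]
Letting $x\downarrow0$ gives the formula for $\check u(0)$.
\end{proof}

\section{Proofs of the lemmas in Section \ref{sec:all}}\label{app:B}

Both proofs use the unitary change of variables $h\mapsto\rme^{y/2}h(\pm\rme^y)$ on each half-line. It turns the dilation $h\mapsto h(v\,\cdot)$ into the Fourier multiplier $v^{-1/2+is}$, where $s$ is dual to $y$. By \eqref{e:V} and \eqref{e:EV}, the operators $V$ and $\cE V$ become the multipliers
\begin{equation}\label{e:mult}
\frac{\Gamma((\frac12+is)/\alpha)}{\Gamma(1+(is-\frac12)/\alpha)}\qquad\text{and}\qquad\Gamma\big((\tfrac12+is)/\alpha\big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:schatten}}

\begin{proof}
Apply \eqref{e:comm} to $u=\chi Vh$ in \eqref{e:K}. This gives
\[
Kh=\frac{i\xi\,Vh}{r_-+\Psi}+\Big(\frac1{r_+}-\frac1{r_-}\Big)\varphi\cdot\Big(P_+(i\xi\chi Vh)-\frac1{2\pi}\int_\R\chi Vh\dif\xi\Big).
\]
Let $\omega(\xi)=|\xi|/(1+|\xi|^\alpha)$. By Lemma \ref{lem:WH}(ii), $K$ is a bounded operator composed with $\omega V$, plus a bounded operator of rank one. So it suffices to show that $\omega V\in\mathcal S_n$.

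The function $\omega(\rme^y)$ decays exponentially as $y\to\pm\infty$. By Stirling's formula, the first multiplier in \eqref{e:mult} is $O((1+|s|)^{1/\alpha-1})$. Both functions are therefore in $L^n(\R)$ for $n>\alpha/(\alpha-1)\ge2$. By \cite[Theorem 4.1]{Sim}, the operator $g_1(y)g_2(-i\partial_y)$ belongs to $\mathcal S_n$ whenever $g_1,g_2\in L^n(\R)$ and $2\le n<\infty$. This proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:liouville}}

\begin{proof}
Let $(Q_s)$ be the semigroup of \eqref{e:SDE}. By \eqref{e:contr}, the flow at time $s$ is a bi-Lipschitz bijection of $\R$ with derivative at least $\rme^{-\Theta s}$. Jensen's inequality and a change of variables give $\|Q_sh\|_2\le\rme^{\Theta s/2}\|h\|_2$.

Choose Schwartz functions $w^{(k)}\to w$ in $H^\alpha$, and put
\[
W_k(x)=\int_0^\infty\rme^{-t}\big[w^{(k)}(t^{1/\alpha}x)-w^{(k)}(0)\big]\frac{\dif t}t,\qquad W(x)=\int_0^x\cE Vw'(y)\dif y.
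\]
By \eqref{e:EV}, $W_k'=\cE V(w^{(k)})'\to W'$ in $L^2$. Since $W_k(0)=W(0)=0$, we have $|W_k(x)-W(x)|\le\|W_k'-W'\|_2|x|^{1/2}$. So $W_k\to W$ and $Q_sW_k\to Q_sW$ pointwise.

Apply Dynkin's formula to each $w^{(k)}_t$ and integrate against $\rme^{-t}\dif t/t$. By \eqref{e:stein},
\[
Q_sW_k-W_k=\int_0^sQ_v\cE\big(Lw^{(k)}-rw^{(k)}+\ell V(w^{(k)})'\big)\dif v+w^{(k)}(0)\int_0^sQ_vr\dif v.
\]
By the equation for $w$, the first term tends to $0$ in $L^2$. The second tends to $0$ uniformly, because $w^{(k)}(0)\to w(0)=0$. Hence $Q_sW=W$ almost everywhere, and everywhere by continuity. By \eqref{e:contr},
\[
|W(x)-W(y)|=|Q_sW(x)-Q_sW(y)|\le\|W'\|_2\big(\rme^{-\theta s}|x-y|\big)^{1/2}.
\]
Letting $s\to\infty$ gives $\cE Vw'=W'=0$. The second multiplier in \eqref{e:mult} has no zeros, so $w'=0$. Since $w\in L^2$, we conclude that $w=0$.
\end{proof}

\section{Proofs of the lemmas in Section \ref{sec:HW}}\label{app:C}

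\subsection{Proof of Lemma \ref{lem:limit}}

\begin{proof}
On $(0,\infty)$ the drift is at most $-1$. By considering the last visit to $(-\infty,0]$, we see that a solution started from $0$ is at time $t$ at most $\sup_{s\le t}(Z_t-Z_s-(t-s))$. This bound is finite and locally bounded in $t$, because $\E Z_1=0$. It passes to the stationary solutions of Lemma \ref{lem:flow}. As $\gamma\downarrow0$, these increase to a stationary solution $(X^{(r)}_t)_{t\in\R}$ of the equation with $\gamma=0$. The variable $X^{(r)}=X_0^{(r)}$ is nondecreasing in $r$ and is at most $X^*$.

For $\gamma=0$ the drift is at least $-1$, so $X^{(r)}\ge X^{(r)}_{-t}+Z_0-Z_{-t}-t$. Moreover $X^{(r)}_{-t}$ dominates the stationary solution with $\gamma=m$. The latter has the law of $r^{-1/\alpha}Z_1-1/m$ and tends to $0$ in probability. Thus $\lim_{r\to\infty}X^{(r)}_{-t}\ge0$ a.s. Taking the supremum over rational $t\ge0$ gives $\lim_{r\to\infty}X^{(r)}\ge X^*$.

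It remains to prove uniqueness for $\gamma=0$. By the ergodic theorem, a stationary solution a.s.\ spends either zero time or infinite time in $(-\infty,0)$. In the first case it would equal $X_0+Z_t-t$, which tends to $-\infty$, a contradiction. Two stationary solutions driven by the same noise stay ordered. Their distance is nonincreasing, and it contracts at rate $m$ whenever the upper one is negative. So the distance tends to $0$, and the two laws coincide.
\end{proof}

\subsection{Proof of Lemma \ref{lem:moment}}

\begin{proof}
For $\varepsilon\in(0,1]$, let $\psi_\varepsilon^\pm$ be the Wiener--Hopf factors of $Z_t-t$, whose exponent is $\Psi+i\xi$. The total variation distance between $Z_t-t$ and $Z_t$ is at most $Ct^{1-1/\alpha}$. Hence
\[
\vartheta(\dif x)=\int_0^\infty\rme^{-\varepsilon t}\big[\PP(Z_t-t\in\dif x)-\PP(Z_t\in\dif x)\big]\frac{\dif t}t
\]
is a finite, absolutely continuous signed measure. Its restrictions $\vartheta_\pm$ to the two half-lines have masses $\mp a_\varepsilon$, where
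\[
a_\varepsilon=\int_0^\infty\rme^{-\varepsilon t}\,\PP(0<Z_t\le t)\frac{\dif t}t.
\]
Put $u=\psi^+_\varepsilon\phi_\varepsilon^-$. By \eqref{e:WH},
\[
(\varepsilon+\Psi)u=\varepsilon\rme^{a_\varepsilon}\rme^{\hat\vartheta_+},\qquad(\varepsilon+\Psi+i\xi)u=\varepsilon\rme^{a_\varepsilon}\rme^{-\hat\vartheta_-}.
\]
The first identity shows that $u\in L^1$. Subtracting the two shows that the probability density $\check u$ has an integrable derivative, with transform $-i\xi u=\varepsilon\rme^{a_\varepsilon}(\rme^{\hat\vartheta_+}-\rme^{-\hat\vartheta_-})$. Integrating this derivative over $(0,\infty)$ gives
\begin{equation}\label{e:u0}
\frac1{2\pi}\int_\R\psi^+_\varepsilon\phi^-_\varepsilon\dif\xi=\check u(0)=\varepsilon(\rme^{a_\varepsilon}-1).
\end{equation}

We multiply \eqref{e:u0} by $\varepsilon^{\rho-1}$ and let $\varepsilon\downarrow0$. By \eqref{e:WH}, $|\psi_\varepsilon^+|\le|\psi_1^+|\le C|\phi_1^+|\le C|\xi|^{-p}$, and $\psi_\varepsilon^+$ converges to the characteristic function of $X^*$. By \eqref{e:small} and \eqref{e:power}, the left side tends to $\E(X^*)^{q-1}/\Gamma(q)$.

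For the right side, let $C_E$ be Euler's constant, and put $t_0=Z_1^{\alpha/(\alpha-1)}$ on $\{Z_1>0\}$. By scaling,
\[
a_\varepsilon=\E\Big[\int_{t_0}^\infty\rme^{-\varepsilon t}\frac{\dif t}t;Z_1>0\Big]=-\rho\log\varepsilon-\rho C_E-\E[\log t_0;Z_1>0]+o(1).
\]
Zolotarev's formula \cite[Section 2.6]{Zol} states that
\[
\E[Z_1^s;Z_1>0]=\frac{\sin(\pi\rho s)}{\sin(\pi s)}\,\frac{\Gamma(1-s/\alpha)}{\Gamma(1-s)},\qquad-1<s<\alpha.
\]
Differentiating at $s=0$ gives $\E[\log t_0;Z_1>0]=-\rho C_E$. Therefore $\varepsilon^\rho(\rme^{a_\varepsilon}-1)\to1$, which proves the lemma.
\end{proof}

\end{document}
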